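# The hidden logarithmic barrier in an affine scaling method with sampled gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling method ASP of Hager and Zhang stays inside a polyhedron without using a barrier function. We ask which minimizer it selects when gradients are replaced by bounded unbiased samples. The feasible set is a polytope, the objective is a strictly convex function of a linear map plus a linear term, and each sample is constant on the solution set. Steps have unit length, and the parameter $\lambda_k$ grows slowly, for example like $k^\alpha$ with $0<\alpha\le 1/2$. We show that the noise generates a weighted logarithmic barrier on the solution set. Its weights are stationary averages of a Markov chain. They are proved to be unique for products of simplices, and for any polytope when the noise is small or has a density of bounded variation whose support contains its mean. When the weights are unique and positive, the iterates converge in distribution to a law that does not depend on the starting point. If, in addition, the samples are orthogonal to the solution set, as in regression, then the iterates converge almost surely to its weighted analytic center. The exponent $1/2$ is sharp. Neither primal nondegeneracy nor strict complementarity is assumed.

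**Keywords** Interior point · Affine scaling · Stochastic gradients · Analytic center · Implicit regularization · Polyhedral constraints

## 1 Introduction

We consider the convex program

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},\tag{1.1}$$

when its solution set $X^*$ contains more than one point. The set $\Omega$ is bounded and contains a point $x^0>0$, and $A\in\mathbb R^{m\times n}$ has full row rank.

Building on [10, 12], Hager and Zhang [13] proposed the affine scaling method ASP for such constraints. At a feasible point $x>0$ with gradient $g$, its direction is

$$d_i=-\frac{t_i}{\lambda+t_i^+/x_i},\qquad t=g-A^{\mathsf T}\mu,\qquad Ad=0,\tag{1.2}$$

where $\lambda>0$ is a parameter. Unlike Dikin's scaling, this formula is not an odd function of $g$: a move toward a bound is damped, and a move away from it is not. Errors in $g$ with mean zero therefore do not average out. The applications in [10, 12], support vector machines and tomography, involve large data sets for which it is natural to sample the gradient. So where does the rectified noise take the iterates?

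For many related methods, the minimizer that is reached depends on the starting point. This is so for continuous affine scaling trajectories [1] and for mirror descent on underdetermined regression problems [11]. A starting point can be forgotten by adding a slowly vanishing regularizer [3], and the stochastic interior point methods in [7, 14] carry an explicit barrier. In unconstrained optimization, noise itself can move gradient iterates along a manifold of minimizers [5, 19]. The analysis in [19], based on Katzenberger's theorem [16], uses the same slow clock as ours, the sum of the squared stepsizes. It treats smooth dynamics near a manifold without boundary, and its drift comes from the way the objective bends along that manifold. For the objectives considered here, that drift is zero.

We find that ASP supplies a drift of its own, which is the gradient of $\sum_i w_i\log x_i$. The weight $w_i$ is the mean square of the downward part of the rescaled step $\lambda d_i$. Suppose that assumptions (A1)–(A3) of Sect. 2 hold; the last of these requires $\sum_k\lambda_k^{-2}=\infty$. Suppose also that the weights are unique, which Theorem 4.1 establishes in three situations, and positive. Then the following statements hold for every starting point.

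* The iterates converge in distribution to the stationary law of a diffusion on $X^*$ with this drift (Theorem 5.2).
* If the sampled gradients are orthogonal to $X^*$, the iterates converge almost surely to the $w$-weighted analytic center of $X^*$ (Theorem 5.3).
* If the noise along $X^*$ is isotropic with variance $s^2>0$, the limit law has density proportional to $\prod_i x_i^{2w_i/s^2}$ (Theorem 5.4).

When $\sum_k\lambda_k^{-2}<\infty$, the starting point need not be forgotten (Proposition 3.3). To our knowledge, these are the first results in which a method with no barrier or regularization term is driven to an analytic center by gradient noise alone. They are global, and they allow $X^*$ to lie in a degenerate face of $\Omega$. The main difficulty is that noise keeps knocking the iterates off the active bounds, and the equality constraints pass these fluctuations to the other variables.

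Section 2 states the method and the identity that exposes the barrier. Section 3 proves convergence to $X^*$. Section 4 constructs the weights, and Section 5 determines the limit within $X^*$ and gives examples.

**Notation** Gradients are column vectors and $\|\cdot\|$ is the Euclidean norm. We write $t^\pm=\max\{\pm t,0\}$, componentwise for vectors. The subvector of $x$ indexed by $J$ is $x_J$, and $x_{ki}$ is component $i$ of the iterate $x_k$. The null space of $A$ is $\mathcal L$, the orthogonal projector onto it is $P$, and $D$ is the diameter of $\Omega$. We put $h=1/\lambda$ and $h_k=1/\lambda_k$. The letter $c$ stands for positive constants whose value may change.

## 2 The stochastic ASP method

We use the following assumptions.

**(A1)** $f(x)=\phi(Bx)+q^{\mathsf T}x$, where $\phi$ is strictly convex and continuously differentiable on an open convex set containing $B\Omega$.

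**(A2)** The random elements $\omega_1,\omega_2,\dots$ are independent copies of $\omega$. The sample $G(x,\omega)$ is measurable in $\omega$ and continuous in $x\in\Omega$, with $\|G\|\le\Gamma$ and $\mathbb E\,G(x,\omega)=\nabla f(x)$. There is a random vector $G^*=G^*(\omega)$ such that $G(x,\omega)=G^*$ for $x\in X^*$.

**(A3)** The parameters $\lambda_k>0$ are deterministic and nondecreasing, with
$$\lambda_{k+1}/\lambda_k\to1,\qquad \lambda_k/\log k\to\infty,\qquad \sum_k\lambda_k^{-2}=\infty .$$

Assumptions (A1) and (A2) are in force throughout, and so is (A3) except in Proposition 3.3. Linear and convex quadratic objectives satisfy (A1). Assumption (A2) covers bounded additive noise, as well as sampling from a finite sum of strictly convex losses of linear forms. Assumption (A3) holds for $\lambda_k=\lambda_1k^\alpha$ with $0<\alpha\le1/2$.

By (A1), both $Bx$ and $q^{\mathsf T}x$ are constant on $X^*$. So is the gradient, which we call $g^*$. Let $V=\operatorname{span}(X^*-X^*)$, and let $\Pi$ be the orthogonal projector onto $V$. Then

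$$\Pi\nabla f(x)=0\quad\text{for all }x\in\Omega,\qquad X^*=\Omega\cap(X^*+V).\tag{2.1}$$

Let $\mathcal I$ be the set of $i$ for which $x_i$ is not constant on $X^*$. Vectors in $V$ vanish outside $\mathcal I$, and the relative interior of $X^*$ is $\{x\in X^*:x_{\mathcal I}>0\}$.

> **Stochastic ASP.** Choose $x_1\in\Omega$ with $x_1>0$. For $k=1,2,\dots$:
>
> Step 1. Set $g_k=G(x_k,\omega_k)$.
>
> Step 2. Compute $d_k$ from (1.2) with $(x,g,\lambda)=(x_k,g_k,\lambda_k)$.
>
> Step 3. Set $x_{k+1}=x_k+d_k$.

This is the unit step iteration (5.1) of [13] with sampled gradients and prescribed parameters. To analyze it, we take $J\subset\{1,\dots,n\}$, $\xi\in\mathbb R^J_+$ and $g\in\mathbb R^n$, and consider the following system in $(u,\nu)$:

$$\begin{gathered}u=P(\nu-g),\qquad \nu\ge0,\qquad \nu_i=0\quad(i\notin J),\\ \xi_i+u_i\ge0,\qquad \nu_i(\xi_i+u_i)=(u_i^-)^2\quad (i\in J).\end{gathered}\tag{2.2}$$

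Solvability of (1.2) is a standing assumption in [13]. We need it for every $g$, so we include a proof.

**Lemma 2.1** *Let $x\in\Omega$, $x>0$, $\lambda>0$ and $g\in\mathbb R^n$. Then (1.2) has a unique solution, and $y=x+d>0$. The vectors $u=\lambda d$ and $\nu=u+t$ solve (2.2) with $J=\{1,\dots,n\}$ and $\xi=\lambda x$. In particular,*

$$h\,\nu_i\,y_i=(d_i^-)^2 .\tag{2.3}$$

*Proof* Let $\psi_i$ be a primitive of $s\mapsto s/(\lambda+s^+/x_i)$. This derivative is strictly increasing and vanishes at $0$, so $\psi_i$ is strictly convex and coercive. Since $A^{\mathsf T}$ is injective, the same is true of $\mu\mapsto\sum_i\psi_i((g-A^{\mathsf T}\mu)_i)$. The gradient of this function is $Ad$, which therefore has exactly one zero.

If $t_i\le0$, then $u_i=-t_i\ge0$ and $\nu_i=0$. If $t_i>0$, then
$$u_i=-\frac{\xi_it_i}{\xi_i+t_i},\qquad \xi_i+u_i=\frac{\xi_i^2}{\xi_i+t_i},\qquad \nu_i=\frac{t_i^2}{\xi_i+t_i}.$$
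Finally, $u=Pu=P(\nu-t)=P(\nu-g)$. □

A projected gradient step satisfies the same system with zero in place of $(u_i^-)^2$. Thus (2.3) is a relaxed complementarity condition, like the one that defines a central path. Its barrier parameters are the squares of the method's own downward steps.

**Lemma 2.2** (a) *If $(u,\nu)$ and $(\tilde u,\tilde\nu)$ solve (2.2) for the same $J,\xi$ and for the vectors $g$ and $\tilde g$, then $\|u-\tilde u\|\le\|g-\tilde g\|$. Moreover, $\nu_iu_i\le0$ for all $i$, and $\|u\|\le\|g\|$.*

(b) *In the setting of Lemma 2.1, $\|\nu\|\le c\|g\|$ with $c$ depending only on $\Omega$. For every $p\in\Omega$,*

$$\|y-p\|^2\le\|x-p\|^2-2h\,\nu^{\mathsf T}p-2h\,g^{\mathsf T}(x-p)+3h^2\|g\|^2.\tag{2.4}$$

*Proof* (a) If $i\in J$ and $\xi_i>0$, then $u_i>-\xi_i$, and $\nu_i=(u_i^-)^2/(\xi_i+u_i)$ is a nonincreasing function of $u_i$. If $\xi_i=0$, then $u_i$ and $\nu_i$ are nonnegative and complementary. So $(\nu_i-\tilde\nu_i)(u_i-\tilde u_i)\le0$ for every $i$, and
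$$\|u-\tilde u\|^2=(\nu-\tilde\nu-g+\tilde g)^{\mathsf T}(u-\tilde u)\le-(g-\tilde g)^{\mathsf T}(u-\tilde u).$$
For the other claims, take $\tilde g=\tilde u=\tilde\nu=0$.

(b) By (2.3), $\nu^{\mathsf T}y\le\|u\|\|d\|\le D\|g\|$. Hence
$$\nu^{\mathsf T}x^0=\nu^{\mathsf T}y+(u+g)^{\mathsf T}(x^0-y)\le3D\|g\|,$$
which bounds $\nu$. Next, $\|y-p\|^2-\|x-p\|^2=2d^{\mathsf T}(y-p)-\|d\|^2$, and
$$d^{\mathsf T}(y-p)=h(\nu-g)^{\mathsf T}(y-p)=\|d^-\|^2-h\nu^{\mathsf T}p-hg^{\mathsf T}(x-p)-hg^{\mathsf T}d .$$
Since $\|d\|\le h\|g\|$, this gives (2.4). □

Estimates like (2.4) are familiar for proximal methods with second order homogeneous kernels [4]. From now on, $u_k$ and $\nu_k$ are the vectors of Lemma 2.1 at iteration $k$.

## 3 Global convergence

Since $\sum h_k^2$ diverges, we control the noise by a standard exponential bound. Conditional expectations at iteration $k$ are taken given $\omega_1,\dots,\omega_{k-1}$.

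**Lemma 3.1** *Let $\epsilon_k$ be uniformly bounded martingale differences, and let $\alpha_k>0$ be deterministic with $\alpha_k\log k\to0$. Almost surely, for each $a>0$ and all sufficiently large $j$,*
$$\Big|\sum_{k=j}^l\alpha_k\epsilon_k\Big|\le a\Big(1+\sum_{k=j}^l\alpha_k\Big)\qquad\text{for all } l\ge j.$$

*Proof* Suppose $|\epsilon_k|\le c$, and put $\theta_j=2a/(c^2\sup_{k\ge j}\alpha_k)$. By Hoeffding's lemma, $\exp\big(\theta_j\sum_{k=j}^l\alpha_k(\pm\epsilon_k-a)\big)$ is a supermartingale in $l$. So the bound fails for a given $j$ with probability at most $2e^{-a\theta_j}$. These probabilities are summable because $\theta_j/\log j\to\infty$. Apply the Borel–Cantelli lemma for each rational $a$. □

**Theorem 3.2** *Almost surely, $\operatorname{dist}(x_k,X^*)\to0$.*

*Proof* Let $\delta_k=\operatorname{dist}(x_k,X^*)^2$, and let $f^*$ be the optimal value. Take $p$ in (2.4) to be the point of $X^*$ nearest to $x_k$. By convexity,
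$$\delta_{k+1}\le\delta_k-2h_k(f(x_k)-f^*)+h_k\epsilon_k+3\Gamma^2h_k^2,$$
where the $\epsilon_k$ are bounded martingale differences.

Given $\eta>0$, choose $\beta>0$ so that $f(x_k)-f^*\ge\beta$ whenever $\delta_k\ge\eta$. Apply Lemma 3.1 with $\alpha_k=h_k$ and $a=\min\{\eta,\beta\}$. If $j$ is large and $\delta_k\ge\eta$ for $j\le k\le l$, then
$$\delta_{l+1}\le\delta_j+\eta-\frac\beta2\sum_{k=j}^lh_k .$$
Since $\sum h_k=\infty$, every such run of indices ends. Since $d_k\to0$, each later run begins with $\delta_j\le\eta+o(1)$. Hence $\limsup\delta_k\le2\eta$. □

Faster growth of $\lambda_k$ gives the usual behavior of a stochastic gradient method.

**Proposition 3.3** *In place of (A3), let the deterministic parameters satisfy $\sum h_k=\infty$ and $\sum h_k^2<\infty$. Then $x_k$ converges almost surely to some $x_\infty\in X^*$, and*
$$\mathbb E\|x_\infty-p\|^2\le\|x_1-p\|^2+3\Gamma^2\sum_k\lambda_k^{-2}\qquad\text{for every }p\in X^*.$$

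*Proof* By (2.4) and the Robbins–Siegmund theorem [20], almost surely $\sum h_k(f(x_k)-f^*)<\infty$, and $\|x_k-p\|$ converges for all $p$ in a countable dense subset of $X^*$. The first property gives a cluster point in $X^*$, and the second makes it the limit. For the bound, take expectations in (2.4) and sum. □

Thus, for $\lambda_k=\lambda_1k^\alpha$ with $1/2<\alpha\le1$, the limit can be placed near any prescribed solution by the choice of $x_1$ and $\lambda_1$.

## 4 The barrier weights

Variables with positive reduced costs fluctuate at distance $O(h_k)$ from their bounds. We describe these fluctuations by a Markov chain.

The minimizers of $g^{*\mathsf T}x$ over $\Omega$ form a face $\Omega^*\supset X^*$. Let $\mathcal N$ index the variables that vanish on all of $\Omega^*$, so that $\Omega^*=\{x\in\Omega:x_{\mathcal N}=0\}$ and $\mathcal N\cap\mathcal I=\emptyset$. Fix $\hat x\in\Omega^*$ with $\hat x_i>0$ for all $i\notin\mathcal N$. Define
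$$\mathcal L_0=\{v\in\mathcal L:v_{\mathcal N}=0\},\qquad\mathcal L_1=\mathcal L\cap\mathcal L_0^\perp,\qquad K=\{v\in\mathcal L_1:v_{\mathcal N}\ge0\},$$
and let $P_0,P_1$ be the orthogonal projectors onto $\mathcal L_0,\mathcal L_1$. Small moves from $\hat x$ show that $P_0g^*=0$ and that $g^{*\mathsf T}v>0$ for nonzero $v\in K$. Hence $g^{*\mathsf T}v\ge c\|v\|$ on $K$.

For $v\in K$, let $U(v,g)$ be the vector $u$ that solves (2.2) with $J=\mathcal N$ and $\xi=v_{\mathcal N}$. It is unique by Lemma 2.2(a). To see that it exists, apply Lemma 2.1 at $x=\hat x+v/\lambda+(x^0-\hat x)/\lambda^2$ and let $\lambda\to\infty$. The pairs $(u,\nu)$ are bounded by $c\|g\|$. Also $\lambda x_i\to v_i$ on $\mathcal N$, while $\lambda x_i\to\infty$ elsewhere, which forces $\nu_i\to0$ there. So any cluster point is a solution and obeys the same bound. This bound and uniqueness show that $U$ is continuous.

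Put $u=U(v,g)$, $e=P_1u$ and $v'=v+e$. Since $e_{\mathcal N}=u_{\mathcal N}$, we have $v'\in K$. Since $P_0\nu=0$,

$$P_0u=-P_0g,\qquad e=P_1(\nu-g),\tag{4.1}$$

and $e$ depends on $g$ only through $P_1g$. From $\nu^{\mathsf T}e\le0$ and $\nu^{\mathsf T}v'\le\|e\|^2$, we obtain

$$\|e\|^2\le-g^{\mathsf T}e,\qquad \|v'\|^2-\|v\|^2\le\|e\|^2-2g^{\mathsf T}v'\le g^{\mathsf T}v-3g^{\mathsf T}v'.\tag{4.2}$$

The *boundary chain* is the Markov chain on $K$ with transition $v\mapsto v+P_1U(v,G^*)$. Its transition operator $\mathcal T$ preserves bounded continuous functions. By (4.2), $\mathbb E\|v'\|^2\le\|v\|^2-c\|v\|+3\Gamma^2$. So its time averaged laws are tight, and it has an invariant probability measure $\pi$. The associated *weights* are

$$w_i=\int_K\mathbb E\big[(U_i(v,G^*)^-)^2\big]\,\pi(dv),\qquad i\in\mathcal I.\tag{4.3}$$

We call the weights *unique* if they are the same for every invariant $\pi$.

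**Theorem 4.1** *The weights are unique in each of the following cases.*

(I) *Each column of $A$ has at most one nonzero entry, so that $\Omega$ is a product of simplices.*

(II) *Almost surely, $G^{*\mathsf T}v\ge\frac12g^{*\mathsf T}v$ for all $v\in K$. In this case,*
$$w_i=\mathbb E\big[((P_0G^*)_i^+)^2\big].\tag{4.4}$$

(III) *The support of $P_1G^*$ contains $P_1g^*$, and $P_1G^*$ has a density $\rho$ on $\mathcal L_1$ of bounded variation, meaning that $\|\rho(\cdot+a)-\rho\|_{L^1}\le c\|a\|$.*

*For any invariant $\pi$, we have $w_i>0$ unless $(P_0G^*)_i$ is almost surely a function of $P_1G^*$.*

The matrices in (I) are those of [13, Theorem 2.2(I)]; they include boxes written with slack variables. Case (II) holds when $\|G^*-g^*\|$ is small enough. It also holds for noise of any size when $\mathcal N=\emptyset$, for instance when (1.1) has a positive solution.

*Proof* We use the following fact, which is obtained by truncation. If real random variables $X$ and $X'$ have the same law and $X'-X$ is bounded above, then $X'-X$ is integrable with mean zero.

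*Case* (I). The system (2.2) splits into blocks, one for each row of $A$. Consider one block, with row entries $a_i$. Since $\Omega$ is bounded, we may assume that all $a_i>0$. Write $u_i=\nu_i-t_i$ with $t_i=g_i-a_i\mu$. Then $u_i=-t_i$ for $i\notin\mathcal N$, and $v_i'=H(v_i,t_i)$ for $i\in\mathcal N$, where
$$H(\xi,t)=\xi-t\quad(t\le0),\qquad H(\xi,t)=\xi^2/(\xi+t)\quad(t>0).$$
The function $H$ is nondecreasing and 1-Lipschitz in $\xi$, and nonincreasing in $t$.

Apply the same $g$ to two states $v$ and $\tilde v$. For $i\in\mathcal N$, define $\ell_i$ and $\beta_i$ by
$$H(v_i,t_i)-H(\tilde v_i,t_i)=v_i-\tilde v_i-\ell_i,\qquad H(\tilde v_i,t_i)-H(\tilde v_i,\tilde t_i)=\beta_i.$$
For $i\notin\mathcal N$, put $\beta_i=u_i-\tilde u_i$. Each $\ell_i$ lies between $0$ and $v_i-\tilde v_i$, and each nonzero $\beta_i$ has the sign of $\mu-\tilde\mu$. The equality constraint gives $\sum a_i\beta_i=\sum_{\mathcal N}a_i\ell_i$, so $\sum a_i|\beta_i|\le\sum_{\mathcal N}a_i|\ell_i|$. Consequently, with sums restricted to the block,
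$$\sum_{i\in\mathcal N}a_i|v_i'-\tilde v_i'|\le\sum_{i\in\mathcal N}a_i|v_i-\tilde v_i|-\sum_{i\notin\mathcal N}a_i|u_i-\tilde u_i|.$$
Now run two stationary chains with the same samples. For $i\notin\mathcal N$, the differences $u_i-\tilde u_i$ are summable in time, and so they tend to zero. By bounded convergence, the two chains have the same weights.

*Case* (II). Let $v$ have law $\pi$ and be independent of $G^*$. By (4.2), $\|v'\|^2-\|v\|^2\le\Gamma^2-g^{*\mathsf T}v'$. The left side is therefore integrable with mean zero, and $\mathbb E\,g^{*\mathsf T}v<\infty$. The last bound in (4.2) now gives
$$0\le\mathbb E\,g^{*\mathsf T}v-\tfrac32\mathbb E\,g^{*\mathsf T}v'=-\tfrac12\mathbb E\,g^{*\mathsf T}v.$$
Hence $v=v'=0$ almost surely, and (4.1) yields (4.4).

*Case* (III). For $p\in\mathcal L_1$, let $Y(v,p)=v+P_1U(v,v-p)$. We first show that $Y$ is a uniform contraction in $v$. If $v_{\mathcal N}>0$, then $y=Y(v,p)$ satisfies
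$$y=p+P_1\nu,\qquad y_i>0,\quad\nu_i=((v_i-y_i)^+)^2/y_i\quad(i\in\mathcal N).$$
Let $S$ be diagonal, with $s_i=(v_i-y_i)^+/y_i$ on $\mathcal N$ and $s_i=0$ elsewhere. By the implicit function theorem, the derivative $\dot y$ in a direction $\dot v\in\mathcal L_1$ exists and solves

$$P_1\big((I+S)^2\dot y-2S\dot v\big)=0,\qquad \dot y\in\mathcal L_1.\tag{4.5}$$

Taking the inner product with $\dot y$ gives
$$\|\dot y\|^2=\sum_i\big(2s_i\dot v_i\dot y_i-(s_i^2+2s_i)\dot y_i^2\big)\le\sum_i\frac{s_i}{s_i+2}\,\dot v_i^2 .$$
Equation (4.5) also says that $\dot y$ is a weighted least squares projection of $2S(I+S)^{-2}\dot v$ onto $\mathcal L_1$. For a fixed subspace, the norms of these projectors are bounded by a constant $\chi$, uniformly over all positive diagonal weights [21]. Therefore
$$\chi^{-2}\|\dot y\|^2\le\sum_i\frac{4s_i^2}{(1+s_i)^4}\,\dot v_i^2\le\sum_i\frac{2}{s_i+2}\,\dot v_i^2 .$$
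Adding the two estimates gives $\|\dot y\|\le\theta\|\dot v\|$ with $\theta=(1+\chi^{-2})^{-1/2}<1$. The points with $v_{\mathcal N}>0$ form a dense convex subset of $K$, so $Y(\cdot,p)$ is $\theta$-Lipschitz on $K$.

Since $\mathcal T\varphi(v)=\int\varphi(Y(v,p))\rho(v-p)\,dp$, we obtain an inequality of Doeblin–Fortet type [8]:
$$\operatorname{Lip}(\mathcal T\varphi)\le\theta\operatorname{Lip}(\varphi)+c\sup|\varphi|.$$
Let $\varphi$ be the integrand in (4.3). It is bounded. It is also Lipschitz, because $U(v,g)=Y(v,v-P_1g)-v-P_0g$ and $Y$ is 1-Lipschitz in $p$. Hence the averages $k^{-1}\sum_{j<k}\mathcal T^j\varphi$ are uniformly bounded and uniformly Lipschitz. A subsequence converges pointwise to a bounded Lipschitz function $\bar\varphi$. This function satisfies $\mathcal T\bar\varphi=\bar\varphi$, and $\int\bar\varphi\,d\pi=\int\varphi\,d\pi$ for every invariant $\pi$.

Along the deterministic iteration with $g=g^*$, the first inequality in (4.2) shows that $g^{*\mathsf T}v$ decreases to a limit $\ell\ge0$. The last bound in (4.2) tends to $-2\ell$, which forces $\ell=0$. Thus $v\to0$. Since $P_1g^*$ is in the support of $P_1G^*$, the chain reaches every neighborhood of $0$ from every state with positive probability.

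Along a stationary chain, $\bar\varphi$ is a bounded stationary martingale, and so it is almost surely constant in time. By the preceding paragraph and continuity, $\bar\varphi(v)=\bar\varphi(0)$ for $\pi$-almost every $v$. Therefore $w_i=\bar\varphi(0)$, whatever $\pi$ is.

*Positivity.* Under stationarity, $\mathbb Eu=-P_0g^*+\mathbb E(v'-v)=0$. If $w_i=0$, then $u_i\ge0$, and hence $u_i=0$ almost surely. By (4.1), there is then a fixed $v$ for which $(P_0G^*)_i=(P_1U(v,P_1G^*))_i$ almost surely. □

Next we show that the weights govern the actual iteration. The proof uses occupation measures, a standard device in stochastic approximation [17].

**Proposition 4.2** *Suppose that the weights are unique. Almost surely, the following holds. Along every sequence of index intervals $[j,l]$ with $j\to\infty$ and $\sum_{k=j}^lh_k^2\to T\in(0,\infty)$,*
$$\sum_{k=j}^l(d_{ki}^-)^2\to w_iT,\qquad i\in\mathcal I.$$

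*Proof* Write $\langle a_k\rangle=\sum_{k=j}^lh_k^2a_k\big/\sum_{k=j}^lh_k^2$. By Lemma 3.1 with $\alpha_k=h_k^2$, a bounded term may be replaced in such an average by its conditional expectation, with error $o(1)$. We do this for only countably many sequences of terms, so the exceptional null set does not depend on the intervals. Also, since $h_k$ is nonincreasing, summation by parts gives

$$\limsup\,\langle(a_k-a_{k+1})/h_k\rangle\le0\qquad\text{if } a_k\ge0\text{ is bounded}.\tag{4.6}$$

*Step 1: the bounds outside $\mathcal N$ are negligible.* Take $p=\hat x$ in (2.4), divide by $h_k$, and average. The conditional expectation of $g_k^{\mathsf T}(x_k-\hat x)$ tends to zero by Theorem 3.2, because $g^{*\mathsf T}(x-\hat x)=0$ on $X^*$. By (4.6), $\langle\nu_k^{\mathsf T}\hat x\rangle\to0$. Let $\bar\nu_k$ be $\nu_k$ with its components in $\mathcal N$ set to zero. Then $\langle\|\bar\nu_k\|\rangle\to0$.

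Put $v_k=\lambda_kP_1(x_k-\hat x)$. Since $v_{ki}=\lambda_kx_{ki}$ for $i\in\mathcal N$, we have $v_k\in K$, and (2.2) shows that $u_k=U(v_k,g_k-\bar\nu_k)$. The continuous function $\mathbb E\|G(x,\omega)-G^*\|$ vanishes on $X^*$, so $\langle\|g_k-G^*(\omega_k)\|\rangle\to0$. By Lemma 2.2(a),

$$\big\langle\|u_k-U(v_k,G^*(\omega_k))\|\big\rangle\to0.\tag{4.7}$$

*Step 2: tightness.* Let $p_k$ be the point of $\Omega^*$ nearest to $x_k$, and let $r_k=\|x_k-p_k\|$. Hoffman's error bound [15] gives $g^{*\mathsf T}(x_k-p_k)\ge\kappa r_k$ for a fixed $\kappa>0$. For a positive integer $R$, put $\sigma_k=(r_k^2+R^2h_k^2)^{1/2}$. By (2.4),
$$\sigma_{k+1}-\sigma_k\le\frac{\sigma_{k+1}^2-\sigma_k^2}{2\sigma_k}\le-h_k\frac{g_k^{\mathsf T}(x_k-p_k)}{\sigma_k}+\frac{3\Gamma^2h_k}{2R}.$$
Divide by $h_k$ and average. Using (4.6) and $\nabla f(x_k)\to g^*$, we find that $\limsup\langle r_k/\sigma_k\rangle\le3\Gamma^2/(2\kappa R)$.

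Now $r_k/\sigma_k\ge1/\sqrt2$ whenever $\lambda_kr_k\ge R$. Also $\|v_k\|\le c\lambda_kr_k$, because $v\mapsto v_{\mathcal N}$ is injective on $\mathcal L_1$. Hence the probability measures $\psi\mapsto\langle\psi(v_k)\rangle$ on $K$ are tight. Pass to a subsequence along which they converge to a measure $\pi$.

*Step 3: invariance.* Let $\psi$ belong to a countable, uniformly dense family of compactly supported Lipschitz functions on $K$. Summation by parts gives $\langle\psi(v_{k+1})-\psi(v_k)\rangle\to0$. Moreover,
$$v_{k+1}=(\lambda_{k+1}/\lambda_k)(v_k+P_1u_k),$$
so $\psi(v_{k+1})-\psi(v_k+P_1u_k)\to0$ by (A3). Together with (4.7), this shows that $\langle\mathcal T\psi(v_k)-\psi(v_k)\rangle\to0$. Thus $\pi$ is invariant.

Finally, (4.7) and (4.3) give $\langle(u_{ki}^-)^2\rangle\to w_i$. The limit does not depend on the subsequence, and $d_k=h_ku_k$. □

## 5 Convergence within the solution set

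In this section the weights are assumed to be unique and positive. A *barrier path* driven by a continuous function $M:\mathbb R\to V$ is a continuous function $Z:\mathbb R\to X^*$ with the following property. There are locally finite nonnegative measures $L_i$ for $i\in\mathcal I$, with $L_i=0$ otherwise, such that for all $\tau'<\tau$,

$$Z(\tau)-Z(\tau')=M(\tau)-M(\tau')+\Pi L(\tau',\tau],\qquad Z_i\,dL_i=w_i\,d\tau\quad(i\in\mathcal I).\tag{5.1}$$

While $Z$ is in the relative interior of $X^*$, this reads
$$dZ=dM+\Pi\,\nabla\Big(\sum_{i\in\mathcal I}w_i\log Z_i\Big)\,d\tau .$$
Problem (5.1) is a version of Cépa's multivalued Skorokhod problem [6], written to match (2.3). Its second condition implies that

$$Z_i>0\ \text{ almost everywhere},\qquad dL_i\ge(w_i/Z_i)\,d\tau.\tag{5.2}$$

**Lemma 5.1** *A function $M$ drives at most one barrier path.*

*Proof* The difference $\Delta=Z-\tilde Z$ of two such paths is continuous, has locally bounded variation, and takes values in $V$. By (5.1) and (5.2),
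$$\tfrac12\,d\|\Delta\|^2=\sum_{i\in\mathcal I}\big(2w_i\,d\tau-\tilde Z_i\,dL_i-Z_i\,d\tilde L_i\big)\le-\sum_{i\in\mathcal I}\frac{w_i\Delta_i^2}{Z_i\tilde Z_i}\,d\tau\le-c\|\Delta\|^2d\tau.$$
Hence $\|\Delta(\tau)\|\le De^{-c(\tau-\tau')}$. Let $\tau'\to-\infty$. □

We now place the iterates on the slow clock $\tau_k=\sum_{j<k}h_j^2$. For $\tau\in[\tau_k,\tau_{k+1})$, define
$$x(\tau)=x_k,\qquad \bar M(\tau)=-\sum_{j<k}h_j\Pi g_j,$$
and extend both functions by constants to $\tau<0$. For $i\in\mathcal I$, let $\bar L_i$ be the measure with mass $h_k\nu_{ki}$ at each point $\tau_{k+1}$, and let $\bar L_i=0$ otherwise. By (2.2) and (2.3),

$$\begin{gathered}\Pi(x(\tau)-x(\tau'))=\bar M(\tau)-\bar M(\tau')+\Pi\bar L(\tau',\tau],\\ x_i\,d\bar L_i\ \text{ has mass }(d_{ki}^-)^2\text{ at }\tau_{k+1}.\end{gathered}\tag{5.3}$$

Let $(x^k,M^k,L^k)$ be these three objects with the time origin moved to $\tau_k$, normalized by $M^k(0)=0$. Proposition 4.2 shows that, almost surely,

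$$x_i^k\,dL_i^k\to w_i\,d\tau\quad\text{vaguely as }k\to\infty.\tag{5.4}$$

**Theorem 5.2** *Assume (A1)–(A3), and suppose that the weights are unique and positive. A two-sided Brownian motion in $V$ with covariance $C=\mathbb E[\Pi G^*G^{*\mathsf T}\Pi]$ almost surely drives exactly one barrier path $Z$, and $Z$ is stationary. For every starting point, $x^k$ converges in distribution to $Z$, and $x_k$ converges in distribution to $Z(0)$. The law of $Z(0)$ depends only on $X^*$, $w$ and $C$, and it is concentrated on the relative interior of $X^*$.*

*Proof* By (2.1), the increments $-h_k\Pi g_k$ are martingale differences. They are bounded by $\Gamma h_k$, and by Theorem 3.2 their conditional covariances are $h_k^2(C+o(1))$. The martingale central limit theorem [9, Theorem 7.1.4], applied on each bounded interval, shows that $M^k$ converges in distribution to the stated Brownian motion.

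Let $j\le l$ be bounded stopping times, and let $p\in X^*$ be known at iteration $j$. Since $\nabla f(x)^{\mathsf T}(x-p)\ge0$ on $\Omega$, (2.4) gives

$$\mathbb E\|x_l-p\|^2+2\,\mathbb E\sum_{k=j}^{l-1}h_k\nu_k^{\mathsf T}p\le\mathbb E\|x_j-p\|^2+3\Gamma^2\,\mathbb E(\tau_l-\tau_j).\tag{5.5}$$

First take a fixed $p$ with $p_{\mathcal I}>0$. Then (5.5) bounds $\mathbb EL^k_i[-T,T]$ uniformly in $k$, so the $L^k$ are tight in the vague topology. Next take $p$ to be the point of $X^*$ nearest to $x_j$. By (5.5) and Theorem 3.2,
$$\mathbb E\|x_l-x_j\|^2\le c\,\mathbb E(\tau_l-\tau_j)+o(1),$$
uniformly over $j\ge k$ as $k\to\infty$. This is Aldous's tightness criterion [2] for the processes $x^k$. Their jumps tend to zero, so their limits are continuous.

Take a subsequence along which $(x^k,M^k,L^k)$ converges in distribution to $(Z,M,L)$. By Skorokhod's representation theorem, we may assume almost sure convergence, locally uniform for the paths and vague for the measures. By Theorem 3.2, $Z$ takes values in $X^*$. The first relation in (5.3) passes to the limit when $\tau'$ and $\tau$ are not atoms of $L$, and then holds at all times by right continuity. Also $x_i^k\,dL_i^k\to Z_i\,dL_i$ vaguely, so (5.4) gives $Z_i\,dL_i=w_i\,d\tau$. Thus $Z$ is a barrier path driven by $M$.

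Any two such pairs $(Z,M)$ can be coupled so that their Brownian motions coincide, by conditioning on $M$. Lemma 5.1 then shows that their laws agree. This proves convergence of the whole sequence. Applied to time shifts of $(Z,M)$, it also proves stationarity. Stationarity and (5.2) give $Z_{\mathcal I}(0)>0$ almost surely. □

The *weighted analytic center* of $X^*$ is
$$x^w=\arg\max\Big\{\sum_{i\in\mathcal I}w_i\log x_i: x\in X^*\Big\}.$$

**Theorem 5.3** *Under the hypotheses of Theorem 5.2, suppose that $\Pi G(x,\omega)=0$ for all $x\in\Omega$ and all $\omega$. Then $x_k\to x^w$ almost surely, for every starting point.*

*Proof* Fix an outcome for which the conclusion of Theorem 3.2 and (5.4) hold. Let $z_k$ be the projection of $x_k$ onto the affine hull of $X^*$, and let $\eta_j=\sup_{k\ge j}\operatorname{dist}(x_k,X^*)$. Then $z_{k+1}=z_k+h_k\Pi\nu_k$. For $p\in X^*$, it follows that
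$$\|z_{k+1}-p\|^2-\|z_k-p\|^2\le2h_k\sum_{i\in\mathcal I}\nu_{ki}(z_{k+1,i}-p_i).$$
Summing, and using $z_{k+1,i}\le x_{k+1,i}+\eta_j$ and (2.3), we get
$$\|z_l-p\|^2\le\|z_j-p\|^2+2\Gamma^2(\tau_l-\tau_j)+2\sum_{i\in\mathcal I}(\eta_j-p_i)\,\bar L_i(\tau_j,\tau_l].$$

Since $\eta_j\to0$, the choice $p=x^w$ shows that $\bar L_i(\tau_j,\tau_l]\le c(1+\tau_l-\tau_j)$ for large $j$. Choosing $p$ nearest to $x_j$ then gives
$$\|x_l-x_j\|^2\le c(\tau_l-\tau_j)+o(1)$$
as $j\to\infty$, uniformly for bounded $\tau_l-\tau_j$.

By the Arzelà–Ascoli theorem and vague compactness, every subsequence of $(x^k,L^k)$ has a convergent subsequence. As in Theorem 5.2, its limit is a barrier path, now driven by $M=0$. The optimality condition for $x^w$ says that the constant path $x^w$, with $dL_i=(w_i/x_i^w)\,d\tau$, is such a path. By Lemma 5.1 it is the only one. Hence $x_k=x^k(0)\to x^w$. □

**Theorem 5.4** *Under the hypotheses of Theorem 5.2, suppose that $C=s^2\Pi$ with $s>0$. Then the limit law of $x_k$ has a density with respect to Lebesgue measure on $X^*$, and this density is proportional to*
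$$\prod_{i\in\mathcal I}x_i^{2w_i/s^2}.$$

*Proof* For $0<\varepsilon\le1$, consider the normally reflected diffusion in $X^*$ driven by the same $M$ as $Z$:
$$dY=dM+\Pi\,\nabla\Big(\sum_{i\in\mathcal I}w_i\log(Y_i+\varepsilon)\Big)d\tau+dR,\qquad\tau\ge0 .$$
Here $R$ is continuous and of locally bounded variation, and $(p-Y)^{\mathsf T}dR\ge0$ for all $p\in X^*$. The drift is a smooth gradient on a compact convex set. Hence the equation has a unique strong solution [22], and the density proportional to $\prod_{i\in\mathcal I}(x_i+\varepsilon)^{2w_i/s^2}$ is invariant (see [18]). Start $Y$ from this density, independently of $M$.

Let $\Delta=Z-Y$. By (5.1) and (5.2),
$$\Delta_i\,dL_i\le w_i\Big(1-\frac{Y_i}{Z_i+\varepsilon}\Big)d\tau=w_i\,\frac{\Delta_i+\varepsilon}{Z_i+\varepsilon}\,d\tau .$$
Since $\Delta^{\mathsf T}dR\ge0$, it follows that
$$\tfrac12\,d\|\Delta\|^2\le\sum_{i\in\mathcal I}w_i\Big(-\frac{\Delta_i^2}{(Z_i+\varepsilon)(Y_i+\varepsilon)}+\frac{\varepsilon}{Z_i+\varepsilon}\Big)d\tau.$$
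The first terms sum to at most $-c\|\Delta\|^2d\tau$, with $c$ independent of $\varepsilon$. By (5.2) and bounded convergence, the expected integral of the second terms over $[0,T]$ tends to zero with $\varepsilon$. Therefore
$$\limsup_{\varepsilon\to0}\mathbb E\|Z(T)-Y(T)\|^2\le D^2e^{-2cT}.$$
The laws of $Z(T)$ and $Y(T)$ do not depend on $T$. Letting $\varepsilon\to0$ and then $T\to\infty$ identifies the law of $Z(0)$. □

**Example 5.5 (Regression)** Let $f(x)=r^{-1}\sum_{j=1}^r\ell_j(\beta_j^{\mathsf T}x)$, with strictly convex differentiable losses $\ell_j$, and sample one term uniformly at each iteration. Every $\beta_j$ is orthogonal to $V$, so $\Pi G=0$. If there is a solution $x^*>0$, then case (II) applies, and
$$w_i=\frac1r\sum_{j=1}^r\Big(\big(\ell_j'(\beta_j^{\mathsf T}x^*)\,P\beta_j\big)_i^+\Big)^2 .$$
When these numbers are positive for $i\in\mathcal I$, the iterates converge almost surely to $x^w$. For the projected stochastic gradient method, by contrast, $\Pi x_k$ changes only when a bound with index in $\mathcal I$ is hit.

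**Example 5.6 (Linear programming)** Let $f(x)=q^{\mathsf T}x$ and $G=q+\zeta$, where $\zeta$ is uniform on a centered ball and has covariance $s^2I$. Here $V=\mathcal L_0$. By Theorem 4.1, the weights are unique and positive for every $s>0$. For small $s$, (4.4) gives $w_i=s^2\Pi_{ii}/2$. The limit density on the optimal face is then proportional to
$$\prod_{i\in\mathcal I}x_i^{\Pi_{ii}},$$
however small the noise is. The exponents are the leverage scores of the face, and their sum is its dimension. If the face is a unit simplex with $r$ vertices, this is the Dirichlet law with all parameters equal to $2-1/r$.

**Example 5.7 (Centering by an active bound)** Minimize the third coordinate over the unit simplex in $\mathbb R^3$. Let $G=(0,0,\gamma)$, where $\gamma$ is bounded and has mean one. Case (I) applies and $\Pi G=0$. In the boundary chain, $u=(\nu_3-\gamma)(-1,-1,2)/3$.

If $\gamma<0$ with positive probability, then $w_1=w_2>0$, and $x_k\to(\frac12,\frac12,0)$ almost surely. Formula (4.4) would give zero weights here, so the boundary chain cannot be ignored.

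If instead $\gamma\ge0$ almost surely, then $\mu\ge0$ and $d_1=d_2$ in (1.2). The difference of the first two coordinates then never changes. Thus the positivity assumption on the weights cannot be dropped.

## 6 Conclusions

Each ASP step satisfies a relaxed complementarity condition whose parameters are the squares of its downward components. With sampled gradients and $\sum\lambda_k^{-2}=\infty$, these terms accumulate into a logarithmic barrier on the solution set. Under (A1)–(A3), and when the weights are unique and positive, the barrier erases the starting point and selects a weighted analytic center or a stationary law. When $\sum\lambda_k^{-2}<\infty$, this selection can fail.

Two questions remain open. We do not know whether the weights are unique for every polytope and every bounded noise law; Theorem 4.1 does not cover large discrete noise on a general polytope with $\mathcal N\ne\emptyset$. We have also not proved a rate of convergence for the iterates themselves.
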